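# Height of the transition graph for the Euclidean *p*-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case number of steps of local descent for the $p$-median problem with $n$ sites and a fixed number $p\ge2$ of facilities. For every cost matrix, $O(n^{p-1})$ swaps suffice. We show that this order is attained by unweighted points of three-dimensional Euclidean space: from a suitable initial solution, every pivoting rule needs $\Omega(n^{p-1})$ steps. In the same space, the exact order is $n^{p-1}$ for the Kernighan–Lin neighborhood and $n^{p-r}$ when up to $r<p$ facilities may be exchanged at once. In the plane, the worst case for single swaps under the best pivoting rule lies between $\Omega(n^{\lfloor 3p/4\rfloor})$ and $O(n^{0.793p})$. Hence planar instances attain the order $n^{p-1}$ if and only if $p\le4$.

*Keywords:* Local search; $p$-median problem; Pivoting rules; Transition graph; Voronoi diagrams

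## 1. Introduction

An instance of the $p$-median problem consists of a set $I$ of $n$ sites, a set $J$ of customers, and service costs $g_{ij}$. A solution is a set $S\subset I$ of $p$ facilities, and its cost is $F(S)=\sum_{j\in J}\min_{i\in S}g_{ij}$. The instance is *Euclidean* if sites and customers are points of $\mathbb R^d$ and $g_{ij}=w_j\|i-j\|$ with $w_j\ge0$. We call it *plain* if, in addition, $I=J$ is a set of distinct integer points and all $w_j=1$. This is the setting of $k$-medoids clustering.

Alekseeva et al. (2008) proved that local descent for the $p$-median problem can take exponentially many steps under every pivoting rule. Their matrices are not metric, and $p$ grows linearly with $n$. For the fixed value $p=15$, their experiments show a number of steps linear in $n$, also on random planar points. They propose the Euclidean case for further study. This leads to the question of how large their lower bound can be made when both $p$ and the dimension are fixed.

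Later work established PLS-hardness for metric facility location and discrete $k$-means (Brauer, 2017), and for other Euclidean clustering problems (Manthey et al., 2024). Vattani (2011) showed that Lloyd's method can take exponential time in the plane, with a growing number of centers. These results do not determine the exponent of swap descent for fixed $p$. Schubert and Rousseeuw (2019) note the lack of theoretical results on the number of iterations of PAM, its best improvement version.

The closest quantitative results concern induced paths in the graph of $p$-subsets of an $n$-set. The longest such path has order $n^{p-1}$ (Criado and Santos, 2017; Bohman and Newman, 2022). A column that is positive on one $p$-set and zero elsewhere charges only that set. So these paths give long descents, but with about $n^p$ customers and no geometry. We know of no earlier tight bound for all fixed $p$ in a fixed dimension.

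We show that plain instances in $\mathbb R^3$ are, up to a constant factor, as bad as arbitrary matrices. For $p\ge5$, this is false in the plane. Even there, however, the exponent is at least $\lfloor3p/4\rfloor$. By comparison, a global optimum of a plain planar instance can be found in time $n^{O(\sqrt p)}$, given efficient comparison of sums of square roots (Cohen-Addad et al., 2018).

Section 2 gives the definitions and the general upper bound. Section 3 realizes a class of objective functions by point sets, and Section 4 constructs a function in this class with a long forced descent. Section 5 settles the three-dimensional case. Sections 6 and 7 contain the two bounds for the plane, and Section 8 lists open questions. Throughout, $p\ge2$ is fixed, and implied constants may depend on it.

## 2. Neighborhoods

The neighborhood $\mathrm{Swap}_r(S)$ consists of the solutions obtained by exchanging at most $r$ facilities of $S$. We write Swap for $\mathrm{Swap}_1$.

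For $n\ge2p$, the Kernighan–Lin neighborhood $\mathrm{KL}(S)$ consists of the $p$ solutions met in a chain of $p$ swaps from $S$. Each swap is a best one, improving or not, among those that involve no site used earlier in the chain.

The *transition graph* has an arc from each solution to each strictly better neighbor. The *height* of a solution is the length of a shortest path from it to a local minimum. The height of the graph is the largest height of a solution. Thus a lower bound on the height applies to all pivoting and tie-breaking rules.

The following count is a form of the standard volume argument (see Santos, 2013).

**Lemma 1.** *For every cost matrix and $1\le r<p$, the height is at most $\binom n{p-r}$ under $\mathrm{Swap}_r$ and at most $2\binom n{p-1}$ under KL.*

**Proof.** Call a solution *settled* if it is a best solution containing some $(p-r)$-set. Settled solutions have at most $\binom n{p-r}$ different costs, and every best improvement step ends in one.

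For KL, take $r=1$ and choose the first neighbor whenever it is improving. Such a step ends in a settled solution. Any other step starts from a Swap local minimum, which is also settled. □

## 3. Realization by point sets

Let $P_1,\dots,P_p\in\mathbb R^d$ be distinct points and $v_1,\dots,v_p$ unit vectors. A point $Q$ is a *witness* for the pair $\{i,j\}$ if
$$\|Q-P_i\|=\|Q-P_j\|<\|Q-P_l\|\quad\text{for all }l\ne i,j.$$
Its *slopes* are $\alpha_i=\langle v_i,P_i-Q\rangle/\|P_i-Q\|$ and the analogous number $\alpha_j$.

**Definition 1.** These points and vectors form a *frame* for a graph $G$ on $\{1,\dots,p\}$ if the following hold.

1. Every edge $ij$ has two witnesses with nonzero slopes and rational ratio $\alpha_i/\alpha_j$. The ratio is positive at one witness and negative at the other.
2. For every $i$, some pair $\{i,j\}$ has a witness with $\alpha_i\neq0$ and $\alpha_j=0$.

Each facility will act as a *register*. Let $q$ be a large integer. A state of register $i$ is a pair $(a_i,u_i)$. Its *type* $a_i$ takes $O(1)$ values, and $u_i\in\{0,\dots,q_i-1\}$ for some $q_i\le q$.

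**Definition 2.** A function $\Phi$ of the $p$ states is *$G$-simple* if it is a sum of functions of single states and of terms
$$c_{ij}u_iu_j+c'_{ij}(a_i,a_j)\,u_i+c''_{ij}(a_i,a_j)\,u_j+c'''_{ij}(a_i,a_j),\qquad ij\in G. \tag{1}$$
All these functions and coefficients must have absolute value at most $q^{O(1)}$.

We first show that unit weights can produce any sufficiently convex function of an integer.

**Lemma 2.** *Let $W,Z$ be positive integers, and let $\varphi$ be a real function on $\{-Z,\dots,Z\}$. Suppose that the differences $\Delta_l=\varphi(l+1)-\varphi(l)$ satisfy $|\Delta_l|<W$ and $\Delta_{l+1}-\Delta_l\ge2$. Then there are $\tau_1,\dots,\tau_W\in[-Z,Z]$ such that $\sum_m|z-\tau_m|-\varphi(z)$ is constant on $\{-Z,\dots,Z\}$.*

**Proof.** Put $\omega_l=(W+\Delta_l)/2$ and $m_l=\lfloor\omega_l\rfloor+1$. The indices $m_l$ lie in $\{1,\dots,W\}$ and increase strictly. Put $\tau_{m_l}=l+1-\{\omega_l\}$, where braces denote the fractional part. Put $\tau_m=l$ for $m_{l-1}<m<m_l$. The indices before the first $m_l$ get $-Z$, and those after the last get $Z$.

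When $z$ passes from $l$ to $l+1$, the sum changes by
$$\lfloor\omega_l\rfloor+(2\{\omega_l\}-1)-(W-\lfloor\omega_l\rfloor-1)=\Delta_l.\qquad\square$$

**Lemma 3.** *Fix a frame for $G$ in $\mathbb R^d$, and let $\Phi$ be $G$-simple. There is a plain instance in $\mathbb R^d$ with $O(q)$ points and coordinates of absolute value $q^{O(1)}$, in which the states of the registers are assigned disjoint nonempty sets of points. Say that a solution represents a tuple $x$ of states if it contains one point for each state of $x$. Then, for some $F_0$ and $\gamma>0$:*

*(a) $|(F(S)-F_0)/\gamma-\Phi(x)|\le1/4$ whenever $S$ represents $x$;*

*(b) a solution that represents no tuple costs more than every solution that does.*

**Proof.** Informally, facility $i$ moves along a short row of points at $P_i$. The rows contribute convex terms to $F$, and groups of points at the witnesses contribute concave terms. We make these cancel, except for a small multiple of $\Phi$.

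*Step 1: encoding.* Fix two witnesses for each edge and one for each vertex, as in Definition 1. For each of these witnesses $c$, write
$$\alpha_ix_i-\alpha_jx_j=\mu_cz_c(x),$$
where $\mu_c>0$ and $z_c$ is a linear form with integer coefficients. For the witness of vertex $i$, take $z_c=\pm x_i$. Let the integer $K$ bound the absolute values of all coefficients.

Assign distinct powers $\pi(a)$ of $2K+1$ to the types of all registers. Encode the state $(a_i,u_i)$ by the integer $x_i=u_i+4Kq\,\pi(a_i)$. All codes lie in $X=\{0,\dots,\Lambda\}$ with $\Lambda=O(q)$.

Let $z_c=mx_i+m'x_j$ belong to an edge, so that $mm'\ne0$. Since $|mu_i+m'u_j|<2Kq$, the value of $z_c$ on codes determines both $mu_i+m'u_j$ and $m\pi(a_i)+m'\pi(a_j)$. The latter determines the two types, because expansions in base $2K+1$ with digits in $[-K,K]$ are unique.

The two forms of an edge are linearly independent. Hence the last three terms of (1) are a function of the first form plus a function of the second. The first term of (1) is a linear combination of $(mu_i+m'u_j)^2$, $u_i^2$ and $u_j^2$. Therefore, on codes,
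$$\Phi(x)=\sum_cf_c(z_c(x)),\qquad |f_c|\le q^{O(1)}.$$
At all other integers, define $f_c$ to be zero for edge witnesses and a sufficiently large number $q^{O(1)}$ for vertex witnesses. This extends $\Phi$ to $X^p$ so that each new value exceeds each old value by at least 1.

*Step 2: the points.* For now we allow real coordinates and repeated points. Let $\delta>0$ be small. Row $i$ consists of $\nu$ copies of $P_i+\delta lv_i$ for each $l\in X$, with $L_i$ extra copies for $l=0$ and $L'_i$ extra copies for $l=\Lambda$. A state is assigned the points of its row at the position given by its code.

Consider a witness $c$ at the point $Q$. Let $e_i\ne e_j$ be the unit vectors pointing from $P_i$ and $P_j$ to $Q$. A suitable multiple $w$ of $e_j-e_i$ satisfies $\langle w,e_j\rangle=-\langle w,e_i\rangle=\mu_c/2$. Add $W$ points $Q+\delta\tau w$, where $\tau$ runs over a multiset $T_c\subset[-Z,Z]$ and $Z=2K\Lambda$. We will have $\nu=O(1)$ and $W,L_i,L'_i=O(q)$.

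Suppose that each row $i$ contains one facility, at position $x_i$. For small $\delta q$, each row is served by its own facility. The point $Q+\delta\tau w$ is served from row $i$ or row $j$, at cost
$$\|Q-P_i\|+\delta\min\{\alpha_ix_i-\mu_c\tau/2,\ \alpha_jx_j+\mu_c\tau/2\}+O(\delta^2q^2).$$
The minimum equals $(\alpha_ix_i+\alpha_jx_j-\mu_c|z_c-\tau|)/2$. Thus $F=\text{const}+\delta\Psi(x)+O(\delta^2q^3)$, where
$$\Psi=\sum_i\big(\nu x_i^2+(L_i-L'_i-\nu\Lambda)x_i\big)+\frac W2\sum_c(\alpha_ix_i+\alpha_jx_j)-\sum_c\frac{\mu_c}2\sum_{\tau\in T_c}|z_c-\tau|.$$

*Step 3: cancellation.* Take constants $\kappa_c\ge\mu_c$, numbers $\lambda_c\in[-1,1]$, and a sufficiently small $\eta=q^{-O(1)}$. By Lemma 2 we can choose $T_c$ so that, at the integers of $[-Z,Z]$,
$$\frac{\mu_c}2\sum_{\tau\in T_c}|z-\tau|=\kappa_cz^2+\lambda_cz-\eta f_c(z)+\text{const}.$$
Here $W=O(q)$ can be chosen independently of the $\lambda_c$. We fix the parameters in the following order.

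1. The coefficients of $x_ix_j$ in $z_c^2$ have opposite signs for the two witnesses of an edge. Choose their $\kappa_c$ so that these terms cancel, and put $\lambda_c=0$ for them.
2. Choose a large integer $\nu$. Then choose $\kappa_c$ for the vertex witnesses so that all terms $x_i^2$ cancel.
3. Fix $W$. Cancel the linear terms using the integers $L_i-L'_i=O(q)$ and, for the fractional parts, the numbers $\lambda_c$ of the vertex witnesses.

Now $\Psi=\eta\Phi+\text{const}$. For a sufficiently small $\delta=q^{-O(1)}$, property (a) holds with $\gamma=\delta\eta$ and error $1/8$, on the whole of $X^p$.

A solution with one facility per row costs $O(W)$. Any other solution misses some row $i$ and costs $\Omega(L_i+L'_i)$. Adding a large constant multiple of $q$ to all $L_i$ and $L'_i$ therefore gives (b), with a margin of at least $\gamma/2$.

Finally, scale all coordinates by a large factor $q^{O(1)}$. Move each point by $O(q)$ so that the points become distinct and integral. This changes each cost by $O(q^2)$, which is negligible compared with the scaled $\gamma$. □

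We use the lemma in the following way. A descent that starts at a representing solution visits only representing solutions. A $\mathrm{Swap}_r$ step changes at most $r$ registers and increases $\Phi$ by less than $1/2$, so it cannot increase an integer value of $\Phi$ to another integer. The descent cannot stop while a change of one register decreases $\Phi$ by at least 1.

## 4. Clocks

A *clock* consists of $k\ge2$ registers that are rewritten in cyclic order, as in the paths of Criado and Santos (2017). They store a number redundantly by its residues, as in Chinese remainder codes (see Goldreich et al., 2000). The difficulty is to obtain a simple objective function.

Put $q_i=1+(z+i)k!$ for $i=1,\dots,k$, where the integer $z$ is chosen so that $q-O(1)\le q_i\le q$. These numbers are pairwise coprime, since a common prime factor of two of them would divide $k!$. Let $N=q_1\cdots q_k$. If $k\le4$, we also require $5\mid q_k$ and put
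$$T=kN/(5q_1),$$
which is a multiple of $k$.

By the Chinese remainder theorem, there are integers $d_i$ with $\sum_id_i/q_i\equiv-1/N\pmod1$. Reading the indices of $d$ and $q$ modulo $k$, define
$$\theta_0=0,\qquad\theta_s-\theta_{s-1}=\frac{d_s}{q_s}+\frac1{kN}\quad(s\in\mathbb Z).$$
Since $\theta_{s+k}-\theta_s$ is an integer, the set $H_s=(\theta_s+\mathbb Z)\cap[-1,k+1]$ depends only on $s$ modulo $k$.

The type of register $i$ consists of a *phase* $s_i\in\mathbb Z_{5k}$ with $s_i\equiv i\pmod k$, and two *offsets* $h_i^-\in H_{s_i-1}$ and $h_i\in H_{s_i}$. In a *driven* clock, used only for $k\le4$, the type of register 1 also contains a number $b\in\{0,\dots,4\}$. In a *free* clock, $b=0$. Put
$$y_1=\frac{u_1+b/5}{q_1},\qquad y_i=\frac{u_i}{q_i}\quad(i>1).$$

A tuple of states is *coherent* if its phases are $k$ consecutive residues $s-k+1,\dots,s$, and $h_j^-=h_i$ whenever $s_j=s_i+1$. We call $s$ the phase of the tuple. The register with phase $s-k+1$ is the *oldest*. Let $h$ be the offset $h_i$ of the register with phase $s$. The *reading* of the tuple is
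$$t=kN\Big(\sum_iy_i-h\Big).$$
It is an integer, and $t\equiv-s\pmod k$.

**Lemma 4.** *For the complete graph on the $k$ registers, there is a simple function equal to $t^2$ on coherent tuples. There is also a simple function equal to zero on coherent tuples and at least 1 on all others.*

**Proof.** The phases are distinct. They are consecutive exactly when their pairwise cyclic distances are at most $k-1$. So coherence is a conjunction of conditions on pairs of types, and the second function counts the violated conditions.

Write $j\succ i$ if $s_j-s_i\in\{1,\dots,k-1\}$ in $\mathbb Z_{5k}$. On a coherent tuple, for every $i$ and every function $\psi$, we have the telescoping identity
$$\psi(h)=\psi(h_i)+\sum_{j\succ i}\big(\psi(h_j)-\psi(h_j^-)\big). \tag{2}$$
Each summand, together with the condition $j\succ i$, depends only on the types of $i$ and $j$. Now
$$\Big(\frac t{kN}\Big)^2=\Big(\sum_iy_i\Big)^2-2\sum_ihy_i+h^2.$$
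The first term is simple. In the product $hy_i$, expand $h$ by (2) with the same index $i$. Expand $h^2$ by (2) with $i=1$. All resulting terms are allowed by Definition 2. □

**Lemma 5.**

*(a) Every multiple $t$ of $k$ with $|t|\le kN/2$ is the reading of a coherent tuple with $s=b=0$.*

*(b) Let a coherent tuple have $|t|\le kN/2$. A change of its oldest register gives a coherent tuple with phase $s+1$, reading $t-1$ and the same $b$. If the clock is driven and $k\mid s$, another change of this register gives phase $s+1$, reading $t-1+T$ and the value $b+1$ modulo 5.*

*(c) Let two coherent tuples differ in a set $C$ of fewer than $k$ registers. Then their phases satisfy $s'=s+e$ with $|e|\le|C|$, and*
$$t'\equiv t-e+(b'-b)T\quad\Big(\mathrm{mod}\ \ kN\Big/\prod_{i\in C}q_i\Big).$$
*For a free clock the term with $T$ is absent.*

**Proof.** (a) Choose the $u_i$ so that $\sum u_i/q_i\equiv t/(kN)\pmod1$. The required $h$ is then an integer in $[-1,k+1]$. Choose the other offsets subject to coherence.

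(b) The oldest register has index $i\equiv s+1\pmod k$. Give it phase $s+1$ and first offset $h$, and add $d_i/q_i$ to $y_i$ modulo 1. Choose its second offset so that the reading is $t-1$. This offset is congruent to $h+d_i/q_i+1/(kN)$, and hence to $\theta_{s+1}$, modulo 1. It lies in $[-1,k+1]$ because $0\le\sum_jy_j<k$. If $k\mid s$, then $i=1$. In a driven clock we may then add a further $1/(5q_1)$ to $y_1$ modulo 1 and argue in the same way.

(c) The two intervals of phases share at least $k-|C|\ge1$ residues, so $s'=s+e$ with $|e|\le|C|$. The registers with indices $s+1,\dots,s+e$, or $s+e+1,\dots,s$ if $e<0$, have changed phase and so belong to $C$. Hence the change of $h$ is $e/(kN)$ plus an integer multiple of $1/\prod_{i\in C}q_i$. The change of $\sum y_i$ is $(b'-b)/(5q_1)$ plus another such multiple. □

We call the first move in (b) a *tick* and the second a *winding*.

## 5. The worst case in three dimensions

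**Theorem 1.** *Fix $1\le r<p$. The maximum height over plain instances with at most $n$ points in $\mathbb R^3$ is $\Theta(n^{p-r})$ under $\mathrm{Swap}_r$ and $\Theta(n^{p-1})$ under KL. The lower bounds hold with coordinates of $O(\log n)$ bits.*

**Proof.** The upper bounds follow from Lemma 1.

We construct a frame for the complete graph from spheres tangent to the moment curve. Such spheres were used for clustering problems by Cohen-Addad et al. (2018). Let $m(\xi)=(\xi,\xi^2,\xi^3)$, let $P_i=m(i)$, and let $v_i$ be the unit tangent there. For $i\ne j$, put $\sigma=i+j$ and
$$f(\xi)=(\xi-i)^2(\xi-j)^2\big(\xi^2+2\sigma\xi+3\sigma^2-2ij+1\big).$$
The last factor is positive for all real $\xi$. The coefficients of $\xi^6,\xi^5,\xi^4$ in $f$ are $1,0,1$. So there is a point $Q$ for which $\|m(\xi)-Q\|^2-f(\xi)$ is constant. It is a witness for $\{i,j\}$, and both its slopes are zero.

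At this point, the gradients of $\alpha_i$, $\alpha_j$ and $\|Q-P_i\|^2-\|Q-P_j\|^2$ are nonzero multiples of $v_i$, $v_j$ and $P_j-P_i$. These vectors are independent. Indeed, if $w$ is orthogonal to all three, then $\langle w,m(\xi)-P_i\rangle$ has degree at most three and two double roots, so $w=0$. By the inverse function theorem, every sufficiently small pair of slopes occurs at a witness. Both conditions of Definition 1 follow.

Take a free clock with $k=p$. By Lemma 4 there is a simple function $\Phi$ that equals $t^2$ on coherent tuples and exceeds all these values by at least 1 elsewhere. Apply Lemma 3 with $q=\Theta(n)$. Start from a coherent tuple whose reading $t_0$ is the largest multiple of $p$ not exceeding $pN/(3q^r)$. Then $t_0=\Theta(n^{p-r})$.

Suppose that the current reading satisfies $0<t\le t_0$. A tick decreases $\Phi$, so the descent does not stop. Any improving $\mathrm{Swap}_r$ step leads to a coherent tuple with $|t'|\le t$. In Lemma 5(c), the modulus is at least $3t_0$, while
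$$|t'-t+e|\le2t_0+r<3t_0.$$
Hence $t'=t-e\ge t-r$, and every descent has at least $t_0/r$ steps.

For KL, take $r=1$ and suppose that $p\le t\le t_0$. By the same argument, any swap at least as good as a tick has $t'=t-1$ and $e=1$. So it rewrites the oldest register. In $p$ successive swaps of this kind, each register is rewritten once and receives a phase not yet used in the chain. The KL restriction therefore never forbids the next tick. By induction, the KL neighbors have readings $t-1,\dots,t-p$. Every KL descent thus has at least $t_0/p$ steps. □

A full scan of $\mathrm{Swap}_r$ evaluates $\Theta(n^r)$ solutions. So, for every $r<p$, best improvement with full scans makes $\Theta(n^p)$ evaluations on these instances. This is the order of complete enumeration.

## 6. A lower bound in the plane

Pairs that have a witness in the plane form a planar graph, so a clock can have at most four registers. We connect small clocks in a chain, in which each clock must wait for the preceding one. Chains of gadgets with increasing weights are a standard device; see Kaznatcheev and Volgering (2026) for a recent example.

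**Theorem 2.** *For fixed $p\ge2$, there are plain instances with at most $n$ points in the plane, with coordinates of $O(\log n)$ bits, whose height under Swap is $\Omega(n^{\lfloor3p/4\rfloor})$.*

**Proof.** Put $L=\lceil p/4\rceil$. Write $p=k_1+\dots+k_L$, with $k_j\in\{3,4\}$ for $j<L$ and $k_L\in\{2,3,4\}$.

*Step 1: the frame.* A full block consists of four points, each with a line through it.

| Point | Position | Line |
|---|---|---|
| $A$ | $(-4,-2)$ | $y=-5x-22$ |
| $B$ | $(0,4)$ | $x=0$ |
| $C$ | $(4,-2)$ | $y=7x/4-9$ |
| $D$ | $(0,0)$ | $y=0$ |

The vector of a point is a unit normal to its line. Thus its slope vanishes exactly on that line. A block of size three omits $D$, and a block of size two omits $B$ and $D$. Block $j$ has size $k_j$ and is translated by $(j-1)(4,100)$. The graph $G$ is complete on each block and joins $B$ to the point $A'$, the copy of $A$ in the next block.

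For each arrow below, direct substitution shows that the listed point is a witness. It lies on the line of the tail and not on the line of the head.

| Pair | Witness | Squared distance |
|---|---|---|
| $D\to A$ | $(-5/2,0)$ | $25/4$ |
| $D\to C$ | $(5/2,0)$ | $25/4$ |
| $B\to D$ | $(0,2)$ | $4$ |
| $A\to B$ | $(-5,3)$ | $26$ |
| $C\to B$ | $(8,5)$ | $65$ |
| $A\to C$ | $(0,-22)$ | $416$ |
| $C\to A$ | $(0,-9)$ | $65$ |
| $B\to A'$ | $(0,51)$ | $47^2$ |

In blocks of all three sizes, every point is the head of an arrow. This gives condition 2 of Definition 1. When a listed witness moves along the bisector, the slope of the tail changes sign and that of the head does not. Their ratio therefore takes all sufficiently small values, which gives condition 1.

*Step 2: the objective function.* Block $j$ carries a clock with $k_j$ registers, driven if $j<L$ and free if $j=L$. Its register $k_j$ is at $A$. For $j<L$, its register 1 is at $B$. We use the subscript $j$ for the quantities $t,b,T$ of this clock.

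The *signal* $\sigma_j\in\mathbb Z_5$ is the phase of register $k_j$ divided by $k_j$. Call a tuple *legal* if all clocks are coherent and
$$b_j-\sigma_{j+1}\in\{0,1\}\pmod5\qquad(j<L).$$
Put $\chi_j=1$ if $j<L$ and $b_j=\sigma_{j+1}$, and $\chi_j=0$ otherwise. On legal tuples define
$$E_j=t_j^2+T_j^2\chi_j,\qquad\Phi=\sum_jM_jE_j,\qquad M_1=1,\quad M_{j+1}=M_jT_j^2+1.$$
By Lemma 4, this extends to a $G$-simple function whose values on illegal tuples exceed all legal values by at least 1. Apply Lemma 3 with $q=\Theta(n)$. Start with all clocks at phase zero, all $b_j=0$, $t_L=T_L$, and $t_j=0$ for $j<L$. Every descent stays legal and never increases $\Phi$.

*Step 3: the possible moves.* We claim that $0\le t_j\le T_j$ throughout. Consider a swap in clock $j$. Apart from $E_j$, it can change only $E_{j-1}$, and by at most $T_{j-1}^2$. By the choice of $M_j$, it does not increase $E_j$.

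Omit the subscript $j$, and put $\Delta=\chi-\chi'\in\{-1,0,1\}$. Legality gives $b'-b\equiv\Delta\pmod5$, and $E'\le E$ gives
$$t'^2\le t^2+\Delta T^2. \tag{3}$$
If register $i$ changes, the modulus in Lemma 5(c) is $5Tq_1/q_i>4T$. If $b$ changes, the modulus is exactly $5T$, so we may replace $b'-b$ by $\Delta$. By (3), $|t'-t+e-\Delta T|\le(2+\sqrt2)T+1<4T$. Hence
$$t'=t-e+\Delta T,\qquad|e|\le1. \tag{4}$$

If $\Delta=0$, then (3) and (4) give $0\le t'\le t$. If $\Delta=-1$, then (3) gives $t'=0$. If $\Delta=1$, then $t'\ge0$, and $t'\ge T+1$ would imply
$$t'^2-t^2\ge(T-e)(T+2+e)>T^2,$$
contrary to (3). The claim follows.

*Step 4: the descent cannot stop while $t_L>0$.* Let $j$ be the least index with $E_j>0$. If $t_j>0$, make a tick in clock $j$. Otherwise $\chi_j=1$, and the phase is divisible by $k_j$ because $t_j=0$. A winding then lowers $E_j$ from $T_j^2$ to $(T_j-1)^2$.

The move may advance $\sigma_j$ by one. If $j>1$, then $E_{j-1}=0$, so $b_{j-1}=\sigma_j+1$ before the move. The new tuple is therefore legal, and $E_{j-1}$ rises by at most $T_{j-1}^2$. In all cases $\Phi$ decreases by at least 1.

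*Step 5: counting.* Let $\bar e_j$ and $\bar\Delta_j$ be the sums of $e$ and $\Delta$ over the swaps made so far in clock $j$. For $j<L$, consider the integer
$$\bar\Delta_j-\lfloor\bar e_{j+1}/k_{j+1}\rfloor.$$
It starts at zero, changes by at most one per step, and is congruent to 0 or 1 modulo 5. So it is always 0 or 1. By (4), $T_j\bar\Delta_j-\bar e_j=t_j\le T_j$. Thus
$$\bar e_j\ge T_j\big(\bar e_{j+1}/k_{j+1}-2\big).$$
At a local minimum, $t_L=0$ and $\bar e_L=T_L$. Since $T_j=\Theta(q^{k_j-1})$, the number of steps is at least
$$\bar e_1=\Omega(T_1\cdots T_L)=\Omega(n^{p-L})=\Omega(n^{\lfloor3p/4\rfloor}).\qquad\square$$

## 7. An upper bound in the plane

**Theorem 3.** *Fix $p\ge2$. Every planar Euclidean instance with $n$ sites and any number of weighted customers has height*
$$O\big(n^{(3-\sqrt2)p/2}\log^{3p}n\big)=O(n^{0.793p})$$
*under Swap.*

Informally, facilities that do not interact can be optimized separately. A related principle for fixed constraint graphs appears in Kaznatcheev (2026). Here the interaction graph changes as the facilities move, so we enclose them in polygons of the kind used by Marx and Pilipczuk (2015). We then bound the information carried by these polygons through a random ordering, in the spirit of Paturi et al. (1999).

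We use the four color theorem (see Robertson et al., 1997) and Shearer's inequality for the entropy $H$ (Chung et al., 1986). The latter is needed in the following form. Let a random index set $K$ contain each index with probability at least $\beta$. Then the average over $K$ of $H((Z_e)_{e\in K}\mid Y)$ is at least $\beta H((Z_e)_e\mid Y)$.

**Proof.** For $p\le4$, Lemma 1 suffices. Let $p\ge5$.

Perturb the sites so slightly that every strict inequality between two distances from a customer is preserved. Add three auxiliary points whose triangle contains all sites and which are farther from each customer than every site. We may assume that no three of the $n+3$ points are collinear and no four are cocircular. We keep the original costs and use the new positions only for geometry. A nearest facility in the new positions is still a cheapest one.

For a set $S$ of sites, let $S^+$ be $S$ together with the auxiliary points. For a solution $S$, the Delaunay triangulation of $S^+$ has $3p$ inner edges. Each inner edge lies in two triangles, whose third vertices we call its *tips*. The *link* of $a\in S$ is the cycle formed by the sides opposite to $a$ in the triangles at $a$.

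*Step 1: gates.* For each pair of the $n+3$ points, mark on its bisector the centers of all circles through the pair and a third point. The marks cut the bisector into $n+2$ open intervals. Fix one point in each interval, and number these points $1,\dots,n+2$ along the line.

Let $e$ be an inner Delaunay edge of $S^+$. Its dual Voronoi edge contains a nonempty run of the numbered points. Exactly one of their numbers is divisible by the highest power of two occurring in the run, say $2^{\ell_e}$. Call this point the *gate* $z_e$, and call $\ell_e$ its *level*. For an outer edge, the dual is a ray. Its gate is the last numbered point on the ray, which does not depend on $S$.

Gates have the following property.

(G) *Given its level, the gate of an inner edge is determined by the ends of the edge and either one of its tips.*

Indeed, these three points determine one end of the Voronoi edge and the direction in which the edge leaves it. The gate is the first point in that direction whose number is divisible by $2^{\ell_e}$.

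*Step 2: separate optimization.* Draw each Delaunay edge $e=bd$ as the broken line $b,z_e,d$. This is a plane drawing dual to the Voronoi diagram, and its bounded faces correspond to the Delaunay triangles. The link of $a\in S$ becomes a simple polygon $\Gamma_a$ that encloses exactly the faces at $a$. So the polygons of nonadjacent facilities have disjoint interiors.

Let $A\subset S$ be independent in the triangulation, and put $R=S\setminus A$. The set $R$ is nonempty, since at most one facility can have only auxiliary neighbors. For $a\in A$, let $K_a$ be the set of sites $x\notin R$ whose Voronoi cell in $R^+\cup\{x\}$ lies inside $\Gamma_a$.

We have $a\in K_a$. Indeed, every point of a segment $[b,z_e]$ of $\Gamma_a$ is strictly closer to $b\in R^+$ than to $a$. So the convex cell of $a$ does not meet $\Gamma_a$.

For any choice of $x_a\in K_a$, the corresponding cells are disjoint. Therefore
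$$F\big(R\cup\{x_a:a\in A\}\big)=F(R)-\sum_{a\in A}\big(F(R)-F(R\cup\{x_a\})\big).$$
Let $V_A(S)$ be the minimum of this expression. Then $V_A(S)\le F(S)$, and a solution of cost $V_A(S)$ can be reached from $S$ by at most $p$ improving swaps. Moreover, $V_A(S)$ depends only on $R$ and the polygons $\Gamma_a$, $a\in A$.

*Step 3: the descent.* We proceed in rounds. In a round that starts at $S$, choose an independent set $A$ with the least $V_A(S)$ and reach this cost. Then make one more improving swap, or stop if there is none. A round has at most $p+1$ steps. If a later round starts at $S'$, then
$$F(S')<V_A(S)\quad\text{for every independent }A\subset S. \tag{5}$$

Label the facilities of each solution by $1,\dots,p$. Classify the starting solutions of the rounds by their labeled triangulation and the levels of its inner edges. There are $O(\log^{3p}n)$ classes. Put $\beta=(\sqrt2-1)/2$. It remains to show that each class $\mathcal F$ has at most $n^{(1-\beta)p}$ members.

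From now on, vertices are labels. Let $X_a$ be the position of vertex $a$. For a facility $a$, let $E(a)$ be the set of inner edges in its link. Within $\mathcal F$ we have the following property.

(D) *For every independent set $A$ of facilities, a solution is determined by the positions outside $A$ and the gates $z_e$ with $e\in E(a)$, $a\in A$.*

Otherwise an earlier $S$ and a later $S'$ would satisfy $V_A(S)=V_A(S')\le F(S')$, contrary to (5).

*Step 4: an entropy inequality.* Fix a proper coloring of the triangulation with four colors, and let $S$ be uniformly distributed on $\mathcal F$. Let $Y_a$ be the tuple of positions of all vertices whose color differs from that of $a$. For $K\subset E(a)$, put
$$f_a(K)=H\big((z_e)_{e\in K}\mid Y_a\big).$$

Take a set $A$ of facilities of one color. Order the vertices with the auxiliary points first and $A$ last. Let $E^-(a)$ consist of the edges in $E(a)$ whose two ends and other tip all precede $a$.

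Consider a facility $a\notin A$. Let $U$ be the positions of the ends of the edges in $E^-(a)$, and let $Z$ be their gates. By (G), $Z$ is a function of the positions preceding $a$, and also a function of $(X_a,U)$. Since $U$ is part of $Y_a$,
$$H(X_a\mid\text{preceding positions})\le H(X_a\mid U,Z)=H(X_a\mid U)-H(Z\mid U)\le\log n-f_a(E^-(a)).$$

For the vertices $a\in A$, reveal in order the gates of $E(a)$ instead of the positions. By (D), this determines $S$. When $a$ is reached, $Y_a$ is known. Each gate of $E^-(a)$ is known too: either the other tip is outside $A$ and (G) applies, or the gate was revealed for that tip. So $a$ contributes at most $f_a(E(a))-f_a(E^-(a))$.

The chain rule now gives, with sums over facilities only,
$$\log|\mathcal F|\le(p-|A|)\log n+\sum_{a\in A}f_a(E(a))-\sum_af_a(E^-(a)). \tag{6}$$

*Step 5: averaging.* Put $\varepsilon=3-2\sqrt2$. Choose one of the four colors uniformly at random. Include each vertex of this color in $A$ independently with probability $1-\varepsilon$. List the other vertices first and then $A$, each part in uniformly random order. Every vertex belongs to $A$ with probability $(1-\varepsilon)/4=\beta$.

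Consider an inner edge $bd$ with tips $a$ and $c$. If the four vertices have different colors, then by symmetry $a$ is the last of them with probability $1/4\ge\beta$. Otherwise $a$ and $c$ have the same color. Conditioning on the chosen color, we find that $a$ is last with probability
$$\frac14\left(\frac{1-\varepsilon^2}2+\frac{\varepsilon^2}4\right)+\frac24\cdot\frac\varepsilon4+\frac14\cdot\frac14=\frac{3+2\varepsilon-\varepsilon^2}{16}=\beta.$$

Now remove the auxiliary points from $A$ and move them to the front. This does not decrease these probabilities for a facility $a$. So every edge of $E(a)$ belongs to $E^-(a)$ with probability at least $\beta$. By Shearer's inequality, the mean of $f_a(E^-(a))$ is at least $\beta f_a(E(a))$.

Hence, in (6), the mean of the second sum is at least that of the first. We obtain $\log|\mathcal F|\le(1-\beta)p\log n$, as required. □

We have $\lfloor3p/4\rfloor=p-1$ for $2\le p\le4$, and $0.793p<p-1$ for $p\ge5$. Lemma 1 and Theorems 2 and 3 therefore give the following.

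**Corollary 1.** *For fixed $p$, the maximum height under Swap of planar Euclidean instances with at most $n$ sites is $\Theta(n^{p-1})$ if $p\in\{2,3,4\}$, and $o(n^{p-1})$ if $p\ge5$.*

## 8. Conclusions

For fixed $p$, unweighted points in $\mathbb R^3$ give the largest possible order of the height under $\mathrm{Swap}_r$ and KL. For Swap and $p\ge5$, no smaller dimension has this property. The lower bounds use special point sets and initial solutions, so they are compatible with the short descents observed on random data.

The exact exponent in the plane remains open for $p\ge5$. We conjecture that it is $\lfloor3p/4\rfloor$. The loss in Theorem 3 comes only from edges whose two tips have the same color. It would also be interesting to find the exponents for the Fiduccia–Mattheyses neighborhoods of Alekseeva et al. (2008), which our construction does not cover.
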